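# Locally Optimal Helmholtz Cloaks for a Single Incident Wave Have Finite Perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a cloak from lossless materials for one time-harmonic wave, governed by the Helmholtz equation in dimension $d=2$ or $3$. The design region is Lipschitz and separated from the protected region, whose complement is connected. We prove that, at every wave number, each local minimizer of the continuous relaxation is the indicator function of a set of finite perimeter. Its perimeter in any ball of radius $r$ is at most $Cr^{d-1}$. No regularization, material cost, or structural assumption on the switching function is needed. The result extends to every $C^2$ objective of the field in the protected region, provided that the adjoint state does not vanish identically outside that region. As a consequence, if relaxed controls converge weakly* to such a minimizer, then their sum-up roundings along face-connected grid orderings converge in norm, with an explicit error bound. The same holds after median filtering with vanishing radius.

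## 1 Introduction

A cloak is designed by distributing material in a region $D_c$ so that a given incident wave produces as little field as possible in a second region $D_o$. For the Helmholtz equation, this task was posed as a topology optimization problem in [11]. Leyffer, Manns, and Winckler [13] studied its mixed-integer formulation. For small wave numbers, they showed that it has the same infimum as its continuous relaxation and that sum-up rounding (SUR) approaches this value. Their controls converge only weakly*, which leaves open whether optimal cloaks have a reasonable shape. The infimum might not be attained, the rounded designs may chatter, and the median filter that they use against chattering has no guarantee. Later work enforces finite perimeter with a total variation penalty [12], including for this cloaking problem [1].

We show that finite perimeter follows from optimality alone. Consider one incident wave, real coefficients, and the geometry of Assumption 2.1. Then every $L^\infty$-local minimizer of the relaxation has the form $w=\chi_E$, and

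$$\operatorname{Per}(E;B_r(x))\le Cr^{d-1}\qquad\text{for all }x\in\mathbb R^d,\ r>0;$$

see Theorem 4.8. The estimate holds up to the boundary of $D_c$, for all wave numbers, and for bounded measurable coefficients. The constant depends on the data and on the minimizer.

The closest results concern bilinear control problems with a sign structure. For monotone problems with positive states, Mazari, Nadin, and Privat [15] derived the bang-bang property from the second variation. Ferreri, Mazari-Fouquer, and Prunier [9] proved regularity of the interface for such problems under a volume constraint or a material cost, building on stability arguments for unstable free boundaries [6, 16]. Without positivity of the state, Buttazzo, Casado-Díaz, and Maestre [3, Theorem 4.7 and Remark 4.8] proved that optimal Schrödinger potentials are locally of bounded variation away from the zero set of the product of state and adjoint. In the cloaking problem, the entire interface inside $D_c$ lies in the corresponding zero set. The second-order analysis in [5] assumes a measure bound near the zero set of the switching function.

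We also use the second variation. Its leading symbol, whose sign drives [9, 15], vanishes on our interface. The next term is governed by a matrix that becomes trace-free where perimeter concentrates, so it is indefinite unless it vanishes. If the control switches often along a line, moving material between nearby switching points creates dipoles at almost no first-order cost. We show that too much perimeter always allows these dipoles to be combined into a descent direction. Much of the proof deals with the points where this matrix degenerates.

### 1.1 Structure of the Paper

Section 2 collects facts about the state equation, and Section 3 derives the optimality conditions. Section 4 proves the perimeter bound. Section 5 applies it to the algorithm of [13], and Section 6 discusses its limits.

### 1.2 Notation

We write $B_r=B_r(0)$, and $\Phi$ is the fundamental solution of $-\Delta$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear. We set

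$$(u\odot v)(x,x')=\tfrac12\big(u(x)v(x')+u(x')v(x)\big).$$

A *Frostman measure* is a nonzero, compactly supported, nonnegative measure $\lambda$ with $\lambda(B_\rho(x))\le C\rho^{d-1}$ for all balls. For such measures, $\int_{B_\rho(x)}|\Phi(x-x')|\,d\lambda(x')\to0$ as $\rho\to0$, at a rate that depends only on $C$. The *index* of a quadratic form is the supremum of the dimensions of subspaces on which it is negative definite. Constants $c,C>0$ may change from line to line.

## 2 State Equation

The following assumptions hold throughout.

**Assumption 2.1 (Domains).** *The set $D\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. The set $D_o$ is open and nonempty, $\overline{D_o}\subset D$, and $\Omega:=D\setminus\overline{D_o}$ is connected. The set $D_c$ is open with Lipschitz boundary, and $\overline{D_c}\subset\Omega$.*

**Assumption 2.2 (Given data).** *The wave number $k_0>0$ is arbitrary, and $u_0\not\equiv0$ solves $\Delta u_0+k_0^2u_0=0$ in $\mathbb R^d$. The functions $q_b,q\in L^\infty(\mathbb R^d)$ are real, $q_b$ has compact support in $D$, and $q\ge q_0>0$ on $D_c$.*

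A control is a measurable function $w:D_c\to[0,1]$, extended by zero. With $a=k_0^2(1+q_b+qw)$, the total field $U=u_0+u$ solves

$$\Delta U+aU=0. \tag{2.1}$$

We treat both settings of [13]. In the first, (2.1) holds in $D$ and $\partial_{\mathbf n}u-ik_0u=0$ on $\partial D$. In the second, (2.1) holds in $\mathbb R^d$, $u$ satisfies the Sommerfeld radiation condition, and $D$ is a large ball. Other control bounds $[w_\ell,w_u]$ can be absorbed into $q_b$ and $q$.

By a *solution* in an open set we mean a weak solution of $\Delta v+av=0$ there. Solutions belong to $W^{2,s}_{loc}\subset C^1$ for all large $s$ and have the unique continuation property. Fix a compact neighborhood $K\subset\Omega$ of $\overline{D_c}$. After a dilation, we may assume that $\overline{B_4(x)}\subset\Omega$ for all $x\in K$.

### 2.1 The Solution Operator

The next statement is the standard consequence of the Fredholm alternative and unique continuation; see [7, Chap. 8]. In the Robin case, Green's identity gives zero Cauchy data for the homogeneous problem and replaces Rellich's lemma.

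**Proposition 2.3.** *For every control, the equation $-\Delta v-av=g$ with the Robin or the radiation condition has a unique solution $v=Gg$. The operator $G:H^1(D)^*\to H^1(D)$ is bounded, and $\langle g',Gg\rangle=\langle g,Gg'\rangle$.* ∎

In particular, $U$ is well defined. Moreover $U\not\equiv0$, since otherwise $u_0$ would solve the homogeneous problem with coefficient $k_0^2$.

**Lemma 2.4.** *Let $x\in K$, let $g,g'\in H^{-1}$ be supported in $B_{1/2}(x)$, and put $\zeta=\Phi*g$, $\zeta'=\Phi*g'$. With norms in $L^2(B_2(x))$,*

$$\|Gg\|\le C\|\zeta\|,\qquad|\langle g',Gg-\zeta\rangle|\le C\|\zeta\|\,\|\zeta'\|.$$

*Proof.* Take $\vartheta\in C_c^\infty(B_2(x))$ equal to one on $B_1(x)$. Then $(-\Delta-a)(\vartheta\zeta)=g-g_1$. Since $\zeta$ is harmonic near the support of $\nabla\vartheta$, we have $\|g_1\|\le C\|\zeta\|$. Thus $Gg=\vartheta\zeta+Gg_1$, which gives the first bound. The second follows from $\langle g',Gg-\zeta\rangle=\langle Gg',g_1\rangle$. □

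### 2.2 Local Behavior of Solutions

The following construction goes back to [2, 4].

**Lemma 2.5.** *Let $B_1\subset\mathbb R^{d'}$ with $d'\ge2$, let $0<\eta\le1$, and let $\beta>1$ be noninteger. There is a linear operator $\mathcal N$ on $L^\infty(B_1)$ with $\Delta\mathcal Ng=g$ such that $|g(x)|\le\max\{|x|,\eta\}^{\beta-2}$ implies $|\mathcal Ng(x)|\le C(d',\beta)\max\{|x|,\eta\}^\beta$.*

*Proof.* Let $b=\lfloor\beta\rfloor$. For $|y|>\eta$, let $S_y$ be the Taylor polynomial of degree $b$ of $\Phi(\cdot-y)$ at zero. For $|y|\le\eta$, let $S_y$ be the value of $\Phi$ at radius $\eta$. These polynomials are harmonic. Set

$$\mathcal Ng(x)=\int_{B_1}\big(S_y(x)-\Phi(x-y)\big)g(y)\,dy,\qquad\rho=\max\{|x|,\eta\}.$$

The region $|y|>2\rho$ contributes at most $C\rho^{b+1}\int_{2\rho}^\infty s^{\beta-b-2}ds\le C\rho^\beta$. In the remaining region, the Taylor term of degree $i\in\{1,\dots,b\}$ contributes at most $C\rho^i\int_0^{2\rho}s^{\beta-i-1}ds\le C\rho^\beta$. Subtract the value of $\Phi$ at radius $\rho$ from both the constant term and $\Phi(x-y)$. Each of them then contributes at most $C\rho^\beta$, by scaling. □

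We use the doubling theorem of Garofalo and Lin [10] in the following form. If $v$ is a solution in $B_4$ with $\|v\|_{L^2(B_4)}\le\Lambda\|v\|_{L^2(B_1)}$, then $\|v\|_{L^2(B_{2r})}\le C\|v\|_{L^2(B_r)}$ for $r\le1$, where $C$ depends only on $d$, $\|a\|_\infty$, and $\Lambda$.

**Lemma 2.6.** *Let $\mathcal V$ be a finite-dimensional space of real solutions in $\Omega$. There is a noninteger $\kappa>0$ such that the following statements hold uniformly for $x\in K$ and $0<r\le1/20$.*

1. *If $v\in\mathcal V$ has mean square one on $B_r(x)$, then $|v(x+r\xi)|\le C\max\{1,|\xi|\}^\kappa$ for $|\xi|\le1/r$.*
2. *For such $v$, there is a harmonic polynomial $\pi$ of degree at most $\kappa+2$ with $|v(x+r\xi)-\pi(\xi)|\le Cr^2$ on $B_{10}$.*
3. *For every $\beta>0$, the space of real solutions in $L^2(B_2(x))$ has a closed subspace of codimension at most $C(\beta)$ on which $\sup_{B_{10r}(x)}|\phi|\le C(\beta)r^\beta\|\phi\|_{L^2(B_2(x))}$.*

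*Proof.* By unique continuation and compactness, one constant $\Lambda$ works for all $v\in\mathcal V$ and all centers in $K$. Doubling and interior estimates then give the first claim.

Take $x$ as the origin, and apply Lemma 2.5 with $\eta=r$ and $\beta=\kappa+2$. Then $\mathcal N\Delta v=O(r^2)$ on $B_{10r}$, and the harmonic function $v-\mathcal N\Delta v$ is $O(r^{-\kappa})$ on $B_1$. Its Taylor polynomial of degree $\lfloor\kappa\rfloor+2$ gives the second claim.

For the third, suppose that $|\phi(z)|\le C\|\phi\|\max\{|z|,r\}^{\beta-2}$ in $B_1$ on some subspace. For $\beta=3/2$, this holds for all solutions. The harmonic function $\phi-\mathcal N\Delta\phi$ is $O(\|\phi\|)$ and depends linearly on $\phi$. Requiring its Taylor polynomial of degree $\lfloor\beta\rfloor$ to vanish improves the exponent from $\beta-2$ to $\beta$. Repeat this step finitely often. □

## 3 Optimal Design of Cloaks

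Let $J:L^2(D_o;\mathbb C)\to\mathbb R$ be twice continuously differentiable in the real sense, and put $f(w)=J(U|_{D_o})$. The *cloaking objective* is $J(U)=\frac12\|U\|^2_{L^2(D_o)}$. For a finite set of materials $\mathcal W$ with $\{0,1\}\subset\mathcal W\subset[0,1]$, the design problem and its relaxation are

$$\inf f(w)\quad\text{s.t. }w\in\mathcal W\text{ a.e. in }D_c, \tag{P}$$

$$\min f(w)\quad\text{s.t. }w\in[0,1]\text{ a.e. in }D_c. \tag{R}$$

We call $w$ a *local minimizer* of (R) if there is $\delta_0\in(0,1]$ such that $f(w)\le f(w')$ for all controls $w'$ with $\|w'-w\|_\infty\le\delta_0$. This includes global minimizers and local minimizers in any $L^s$ norm.

### 3.1 First-Order Optimality Conditions

Write $J'(U)z=\operatorname{Re}\int_{D_o}g_oz\,dx$, and extend $g_o$ by zero. We define the adjoint state, a symmetric kernel, and the switching function by

$$p=Gg_o,\qquad F=\operatorname{Re}(U\odot p),\qquad\psi(x)=F(x,x)=\operatorname{Re}\big(U(x)p(x)\big).$$

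For a real perturbation $b$ of the coefficient $a$, let $\|b\|_*$ be the norm of the bilinear form $\int buv$ on $H^1(D)$. Set

$$Q(b)=\operatorname{Re}\langle pb,G(Ub)\rangle+\tfrac12J''(U)[G(Ub),G(Ub)].$$

**Lemma 3.1.** *Let $w,w'$ be controls and $b=k_0^2q(w'-w)$. As $\|b\|_*\to0$,*

$$f(w')=f(w)+\int b\psi\,dx+Q(b)+o(\|b\|_*^2). \tag{3.1}$$

*Problem (R) has a minimizer. Every local minimizer satisfies, a.e. in $D_c$,*

$$w=1\ \text{ on }\{\psi<0\},\qquad w=0\ \text{ on }\{\psi>0\}. \tag{3.2}$$

*Proof.* The perturbed field satisfies $U'=U+G(bU')$. Hence

$$U'=U+G(bU)+G(bG(bU))+O(\|b\|_*^3)\quad\text{in }H^1(D).$$

Taylor's formula and the symmetry of $G$ give (3.1), and (3.2) follows. Weak* convergence $w'\rightharpoonup^*w$ implies $\|b\|_*\to0$, because $H^1(D)$ embeds compactly into $L^2(D)$. Thus $f$ is weakly* continuous and attains its minimum. □

**Lemma 3.2.** *If $p\not\equiv0$ in $\Omega$, then $F\not\equiv0$ in $\Omega\times\Omega$. For the cloaking objective, every control satisfies $f(w)>0$ and $p\not\equiv0$ in $\Omega$.*

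*Proof.* Consider the flux $\operatorname{Im}\int_{\partial D}\bar v\,\partial_{\mathbf n}v$. It vanishes for $v=U$, since $a$ is real. For $v=p$, it is a positive multiple of the squared norm of the boundary trace or of the far field. If it vanished, zero Cauchy data or Rellich's lemma would give $p=0$ in the connected set $\Omega$. So $p$ has positive flux, and its real and imaginary parts $p_1,p_2$ are linearly independent in $\Omega$.

Write $U=U_1+iU_2$, so that

$$F=U_1\odot p_1-U_2\odot p_2. \tag{3.3}$$

Symmetric products of vectors multiply like linear polynomials. If $F=0$, unique factorization therefore gives $U_1=tp_2$ and $U_2=tp_1$ for a real $t$. Then $U=it\bar p$ in $\Omega$, and comparing fluxes gives $t=0$. This contradicts unique continuation for $U$.

For the cloaking objective, $f(w)>0$ by unique continuation. If $p=0$ in $\Omega$, then $p$ has compact support in $D$. Testing its equation with $U$ gives $\int_{D_o}|U|^2=0$, a contradiction. □

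### 3.2 A Second-Order Condition along Curves

Let $w$ be a local minimizer. Choose a Borel representative that satisfies (3.2) everywhere in $D_c$. We need a stability inequality that presupposes no regularity of $w$.

Let $\Psi$ be a $C^1$-diffeomorphism from a neighborhood of $\overline{B_3}$ into $\Omega$, and let $e$ be a unit vector. Index the lines parallel to $e$ by $t\in e^\perp$. A point $y\in B_2\cap\Psi^{-1}(D_c)$ is a *switching point* if, on every small segment of its line centered at $y$, the function $w\circ\Psi$ is neither a.e. zero nor a.e. one. By (3.2), $\psi(\Psi(y))=0$ at such points.

**Lemma 3.3.** *On each line select, measurably in $t$, finitely many switching points $y$ and real weights $m_y$ with sum zero. Suppose that the weights are bounded. Suppose also that the points of each line keep a fixed positive distance from each other and from $\Psi^{-1}(\partial D_c)$. Define*

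$$\nu=\int_{e^\perp}\sum_ym_y\delta_{\Psi(y)}\,dt,\qquad\gamma=\delta_0k_0^2q_0\min_{\overline{B_3}}|\det D\Psi|.$$

*Then*

$$Q(\nu)+\frac1\gamma\int_{e^\perp}\sum_ym_y^2\,|\partial_e(\psi\circ\Psi)(y)|\,dt\ge0. \tag{3.4}$$

*Proof.* We write $w,\psi$ for their compositions with $\Psi$. Fix a small $\rho>0$. Let $I_y$ be the open segment of radius $\rho$ about $y$, and let $\Lambda_y=\sup_{I_y}|\partial_e\psi|$. For $\theta>0$, put

$$l_y=\theta|m_y|/\gamma,\qquad A_y=I_y\cap\{|\psi|\le\Lambda_yl_y\}.$$

For all small $\theta$, depending on the line, we claim that

$$\int_{A_y}w\ge l_y,\qquad\int_{A_y}(1-w)\ge l_y. \tag{3.5}$$

If $\psi<0$ somewhere in $I_y$, then $I_y$ contains an interval that ends at a zero of $\psi$ and on which $\psi<0$. Its part of length $l_y$ next to that zero lies in $A_y$, and $w=1$ there. Otherwise, $w$ vanishes on $I_y\setminus\{\psi=0\}$, so $\int_{A_y}w=\int_{I_y}w>0$ for every $\theta$. This proves the first inequality, and the second is symmetric.

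On lines where (3.5) fails for some selected point, set $\hat b=0$. On the other lines, let $\hat b$ be supported in the sets $A_y$, with $\int_{A_y}\hat b=\theta m_y$. On $A_y$ we take it proportional to $1-w$ if $m_y>0$ and to $w$ if $m_y\le0$. Then $-\gamma w\le\hat b\le\gamma(1-w)$.

Let $b\,dx$ be the image of $\hat b\,dy$ under $\Psi$. By the choice of $\gamma$, the function $w+b/(k_0^2q)$ is a control within distance $\delta_0$ of $w$. Moreover,

$$\int b\psi\,dx\le\frac{\theta^2}\gamma\int\sum_y\Lambda_ym_y^2\,dt.$$

Since $\hat b$ has integral zero on each line, $\hat b=\theta\,\partial_eH_\theta$ with $H_\theta$ uniformly bounded and supported in $B_3$. Integration by parts gives $\|b\|_*\le C\theta$. Because $U,p\in C^1$, it also shows that $Q(b/\theta)$ is a continuous quadratic form of $H_\theta\in L^2$. The measure $\nu$ has a bounded primitive $H$ of the same kind, so $Q(\nu)$ is defined. By construction, $\limsup_{\theta\to0}\|H_\theta-H\|_{L^2}\le C\sqrt\rho$. Divide (3.1) by $\theta^2$, and let first $\theta$ and then $\rho$ tend to zero. □

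## 4 Bounding the Perimeter

Throughout this section, $w$ is a local minimizer with $p\not\equiv0$ in $\Omega$. Let $w_\varepsilon(x)$ be the mean of $w$ over $B_\varepsilon(x)$, and define

$$\sigma_\varepsilon=\varepsilon^{-1}w_\varepsilon(1-w_\varepsilon)\,dx.$$

This measure detects both interfaces and fractional values. Our goal is to find $C,r_*>0$ such that

$$\sigma_\varepsilon(B_r(x))\le Cr^{d-1}\qquad\text{for all }\varepsilon>0,\ x\in\mathbb R^d,\ r\le r_*. \tag{4.1}$$

In Sections 4.1–4.4 we assume that (4.1) fails.

### 4.1 Blow-Up Limits

We always have $\sigma_\varepsilon(B_r(x))\le Cr^d/\varepsilon$. The failure of (4.1) therefore gives numbers $\varepsilon_n$ for which

$$L_n:=\sup\{r^{1-d}\sigma_{\varepsilon_n}(B_r(x)):x\in\mathbb R^d,\ r\le1/n\}$$

is finite and tends to infinity.

**Definition 4.1.** *A sequence of balls $B_{r_n}(x_n)$ with $r_n\le1/n$, possibly defined only along a subsequence, is* heavy *if $\sigma_{\varepsilon_n}(B_{r_n}(x_n))\ge cL_nr_n^{d-1}$ for some $c>0$.*

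Heavy sequences exist. For each of them, $\varepsilon_n':=\varepsilon_n/r_n\to0$, and $x_n\in K$ for large $n$. Since $\partial D_c$ is Lipschitz, its $C\varepsilon_n$-neighborhood contributes only $O(r_n^{d-1})$ to $\sigma_{\varepsilon_n}(B_{r_n}(x_n))$, for every fixed $C$.

Restrict $\sigma_{\varepsilon_n}$ to the points $x\in B_{r_n}(x_n)$ with $B_{\varepsilon_n}(x)\subset D_c$. Transport this measure to $B_1$ by $x=x_n+r_n\xi$ and divide it by $L_nr_n^{d-1}$. The resulting measures $\mu_n$ satisfy

$$\mu_n(B_1)\ge c,\qquad\mu_n(B_\rho(z))\le\rho^{d-1}\quad\text{for all }z,\rho. \tag{4.2}$$

Let $\mathcal V=\operatorname{span}_{\mathbb R}\{U_1,U_2,p_1,p_2\}$ on $\Omega$. For each $n$, choose a basis $(v_i)$ of $\mathcal V$ that is orthonormal for the mean over $B_{r_n}(x_n)$, and put $\tilde v_i(\xi)=v_i(x_n+r_n\xi)$. By Lemma 3.2, we can write

$$F=N_n\sum c_{ij}\,v_i\odot v_j,\qquad N_n>0,\quad c_{ij}=c_{ji},\quad\sum c_{ij}^2=1.$$

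Set $F_n=\sum c_{ij}\tilde v_i\odot\tilde v_j$ and $\psi_n(\xi)=F_n(\xi,\xi)$. By unique continuation and compactness, $\sup_{B_1(x)^2}|F|\ge c$ for $x\in K$. Lemma 2.6(1) then gives

$$N_n\ge cr_n^{2\kappa}. \tag{4.3}$$

**Lemma 4.2.** *Along a subsequence, $\mu_n$ converges weakly to a Frostman measure $\mu$, the $c_{ij}$ converge, and the $\tilde v_i$ converge in $C^1_{loc}(\mathbb R^d)$. The limit of $F_n$ has the form*

$$F_\infty=V_1\odot V_4-V_2\odot V_3\ne0 \tag{4.4}$$

*with real harmonic polynomials $V_i$. The polynomial $\psi_\infty(x)=F_\infty(x,x)$ vanishes on $\operatorname{supp}\mu$.*

*Proof.* Convergence follows from (4.2), Lemma 2.6(1), and interior estimates. The limits of the $\tilde v_i$ are harmonic with polynomial growth, so they are polynomials. They are orthonormal, so $F_\infty\ne0$. By (3.3), the matrix $(c_{ij})$ has at most two positive and at most two negative eigenvalues. Its limit inherits this property, which gives (4.4). Finally, by (3.2), every point of $\operatorname{supp}\mu_n$ lies within $\varepsilon_n'$ of a zero of $\psi_n$. □

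We call $(F_\infty,\mu)$ a *blow-up*. It is *minimal* if the degree $m$ of $F_\infty$ is the least among all blow-ups of all heavy sequences. Let $F_0$ be the homogeneous part of $F_\infty$ of degree $m$. We also define the symmetric matrix

$$M(x)=\nabla_x\nabla_{x'}F_\infty(x,x')\big|_{x'=x},\qquad\text{which satisfies}\quad\Delta\psi_\infty=2\operatorname{tr}M. \tag{4.5}$$

**Lemma 4.3.** *Let $(F_\infty,\mu)$ be minimal. Suppose that $\psi_\infty$ or $M$ vanishes on $\operatorname{supp}\mu$ but not identically. Then it vanishes on a hyperplane $\Pi\supset\operatorname{supp}\mu$, and $F_\infty((z,z)+\cdot)=F_0$ for all $z\in\Pi$.*

*Proof.* The support of $\mu$ is a bounded subset of a proper algebraic set, so it has finite $\mathcal H^{d-1}$ measure. By [14, Theorem 6.9], $\mu$-almost every $z$ admits radii $\rho_l\to0$ with $\mu(B_{\rho_l}(z))\ge c(z)\rho_l^{d-1}$.

A diagonal choice among the balls $B_{\rho_lr_n}(x_n+r_nz)$ is heavy. Its limit kernel is a multiple of the lowest nonzero homogeneous part of $F_\infty((z,z)+\cdot)$. By minimality, this part has degree $m$. Hence $F_\infty((z,z)+\cdot)=F_0$.

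The points $z$ with this property form an affine subspace $\Pi$, because the translations that preserve a polynomial form a linear space. Both $\psi_\infty$ and $M$ are constant on $\Pi$, so $\Pi\ne\mathbb R^d$. Since $\Pi$ carries the Frostman measure $\mu$, it is a hyperplane. □

### 4.2 The Switching Function Vanishes in the Limit

The next proof uses a stopping argument of the kind employed for nodal and critical sets; compare [17].

**Proposition 4.4.** *Every minimal blow-up satisfies $\psi_\infty\equiv0$.*

*Proof.* Suppose not. By Lemma 4.3, $\psi_\infty=\alpha x_1^m$, where $\alpha\ne0$, $m\ge1$, and $x_1$ is the signed distance to $\Pi$. The sets $Z_n=\{\psi_n=0\}\cap\overline{B_2}$ approach $\Pi$. For $z\in Z_n$, define

$$E_n(z,\rho)=\sup_{X\in\mathbb R^{2d},\,|X|\le1}\big|\rho^{-m}F_n((z,z)+\rho X)-F_0(X)\big|.$$

For every $\rho_0>0$, we have $E_n\to0$ uniformly in $z\in Z_n$ and $\rho\in[\rho_0,1]$. Put $\delta=4^{-m}|\alpha|$. Let $\eta_n(z)$ be the least $\eta\in[\varepsilon_n',1]$ such that $E_n(z,\cdot)\le\delta$ on $[\eta,1]$. Then $\sup_z\eta_n(z)\to0$.

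The closed balls of radius $\eta_n(z)$ about the points $z\in Z_n$ cover $\operatorname{supp}\mu_n$. Choose a disjoint subfamily, with centers $z_i$ and radii $\eta_i$, whose fivefold enlargements still cover it.

We claim that the component of $z_i-z_j$ normal to $\Pi$ is at most $\frac12|z_i-z_j|$. If $|z_i-z_j|>1/2$, this holds for large $n$ because $Z_n$ approaches $\Pi$. Otherwise, take $\rho=2|z_i-z_j|\ge\eta_i$ and $\xi=(z_j-z_i)/\rho$. Evaluating the bound $E_n(z_i,\rho)\le\delta$ at $X=(\xi,\xi)$ gives $|\xi_1|\le1/4$, as claimed.

The $(d-1)$-dimensional balls of radii $\eta_i/2$ about the projections of the $z_i$ to $\Pi$ are therefore disjoint. Thus $\sum\eta_i^{d-1}\le C$. By (4.2), one center $z$, with radius $\eta$, satisfies $\mu_n(B_{5\eta}(z))\ge c\eta^{d-1}$. In the original variables, these balls form a heavy sequence. In particular, $\varepsilon_n'/\eta\to0$, and hence $E_n(z,\eta)=\delta$.

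We identify its limit kernel. On the unit ball of $\mathbb R^{2d}$, the function $\mathcal F_n=F_n((z,z)+\cdot)$ satisfies

$$|\mathcal F_n(X)|\le C\max\{|X|,\eta\}^m,\qquad|\Delta\mathcal F_n|\le Cr_n^2|\mathcal F_n|.$$

Lemma 2.5 gives harmonic functions $h_n$ with

$$|\mathcal F_n-h_n|\le Cr_n^2\max\{|X|,\eta\}^{m+3/2}.$$

Since $\mathcal F_n\to F_0$ uniformly, so does $h_n$. In the Taylor expansion of $\eta^{-m}h_n(\eta X)$, the part of degree $m$ thus tends to $F_0$, and the remainder of higher order tends to zero. The parts of lower degree stay bounded, because the function is bounded on the unit ball. Along a subsequence, $\eta^{-m}\mathcal F_n(\eta\,\cdot)$ therefore converges locally uniformly to a polynomial $F'$ with leading part $F_0$. It satisfies

$$F'(0)=0,\qquad\sup_{|X|\le1}|F'-F_0|=\delta.$$

Up to dilation and normalization, $F'$ is the kernel of a minimal blow-up, and its diagonal is nonzero. Lemma 4.3 gives $F'=F_0(\cdot-(z',z'))$ for some $z'$. From $F'(0)=0$, we see that $z'$ is parallel to $\Pi$. But $F_0$ is invariant under such translations. Hence $F'=F_0$, a contradiction. □

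### 4.3 Optimality Implies a Finite Index

We need third derivatives of the switching function, although $a$ is only bounded. Harmonic coordinates, in the spirit of [8], supply them.

**Lemma 4.5.** *For a heavy sequence and large $n$, there are diffeomorphisms $\Theta_n\to\mathrm{id}$ in $C^1(B_8)$, functions $\omega_n\to1$ in $C^1(B_8)$, and polynomials $\pi_n$ of bounded degree such that*

$$\psi_n\circ\Theta_n=\omega_n\hat\psi_n,\qquad\|\hat\psi_n-\pi_n\|_{C^3(B_3)}\le C_1r_n^2.$$

*Proof.* Write $r=r_n$. The rescaled equation has a coefficient of size $O(r^2)$. Let $v_0$ and $v_0y_1,\dots,v_0y_d$ be its solutions in $B_{10}$ with boundary values $1$ and $\xi_1,\dots,\xi_d$. For fixed $s>2d$, both $v_0-1$ and $y-\xi$ are $O(r^2)$ in $W^{2,s}$.

Every quotient $X=v/v_0$ of a solution $v$ satisfies

$$\Delta X+2\nabla\log v_0\cdot\nabla X=0.$$

The drift is $O(r^2)$ in $W^{1,s}$. Applying the equation to the $y_i$ shows that $y-\xi=O(r^2)$ in $W^{3,s}(B_9)\subset C^{2,1/2}(B_9)$. Let $\Theta_n=y^{-1}$.

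Since the coordinates $y_i$ solve the drift equation, its first-order terms vanish in these coordinates. It becomes

$$A:D^2X=0,\qquad A=(\nabla y_i\cdot\nabla y_j)\circ\Theta_n=I+O(r^2)\ \text{ in }C^{1,1/2}.$$

Let $X_i=(\tilde v_i/v_0)\circ\Theta_n$, and let $\pi^{(i)}$ be the harmonic polynomial from Lemma 2.6(2). Then $X_i-\pi^{(i)}=O(r^2)$ uniformly on $B_8$, and $A:D^2(X_i-\pi^{(i)})=O(r^2)$ in $C^{1,1/2}$. Schauder's estimates give $X_i-\pi^{(i)}=O(r^2)$ in $C^3(B_3)$. Now take

$$\omega_n=v_0^2\circ\Theta_n,\qquad\hat\psi_n=\sum c_{ij}X_iX_j,\qquad\pi_n=\sum c_{ij}\pi^{(i)}\pi^{(j)}.\qquad\square$$

For a minimal blow-up, a unit vector $e$, and a Frostman measure $\lambda$, define

$$k_e(x,x')=\partial_e^x\partial_e^{x'}\big[F_\infty(x,x')\Phi(x-x')\big],$$

$$\mathcal K_{e,\lambda}(\varphi)=\iint k_e(x,x')\varphi(x)\varphi(x')\,d\lambda(x)\,d\lambda(x').$$

The symmetric polynomial $F_\infty$ vanishes on the diagonal, so it vanishes there to second order. Hence $|k_e|\le C(1+|\Phi|)$ on bounded sets, and $\mathcal K_{e,\lambda}$ is a quadratic form on bounded real Borel functions.

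**Proposition 4.6.** *Let $(F_\infty,\mu)$ be minimal, let $W$ be an open ball with $\mu(W)>0$, and let $e_1,\dots,e_d$ be any basis of unit vectors. Then there are $e\in\{e_1,\dots,e_d\}$ and a Frostman measure $\lambda$ supported in $\overline W\cap\operatorname{supp}\mu$ such that $\mathcal K_{e,\lambda}$ has finite index.*

*Proof.* Write $r=r_n$, $\varepsilon'=\varepsilon_n'$, and $\Psi_n=x_n+r\Theta_n$.

*Step 1: Selecting switching points.* Tile space by parallelepipeds $T$ with edges $\varepsilon'e_i$, and give $T$ the mass $\mathfrak m(T)=L_n\mu_n(\Theta_n(T)\cap W)$. We consider only tiles of positive mass. Let $T^*$ be a fixed concentric dilate of $T$, so large that $\Theta_n(T^*)$ contains the $\varepsilon'$-neighborhood of $\Theta_n(T)$. Discard the tiles with $\Psi_n(2T^*)\not\subset D_c$. They have total mass $O(1)$, so a mass of at least $cL_n$ remains.

Put $\hat w=w\circ\Psi_n$. Let $A_i(T)\subset e_i^\perp$ index the lines on which $\hat w|_{T^*}$ is neither a.e. zero nor a.e. one. By connectedness, each such line has a switching point in $T^*$.

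Join $y,y'\in T^*$ by changing one coordinate at a time in the basis $(e_i)$. For almost every pair, $\hat w(y)(1-\hat w(y'))=0$ unless one of the $d$ lines used belongs to the corresponding $A_i(T)$. Fubini's theorem gives

$$\mathfrak m(T)\le C(\varepsilon')^{-d-1}\int_{T^*}\hat w\int_{T^*}(1-\hat w)\le C\sum_i|A_i(T)|.$$

By the pigeonhole principle, along a subsequence there are a direction $e=e_i$ and a family of tiles with the following properties: their total mass is at least $cL_n$, the sets $2T^*$ are disjoint, and $|A_i(T)|\ge c_1\mathfrak m(T)$.

For each of these tiles, take a subset of $A_i(T)$ of measure exactly $c_1\mathfrak m(T)$. On each of its lines, mark the first switching point in $\overline{T^*}$. This choice is measurable, because the switching points form a Borel set with closed sections there. Define

$$\lambda_n=\frac1{4L_n}\int_{e^\perp}\sum_{y\text{ marked}}\delta_y\,dt.$$

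Then $\lambda_n(B_\rho(z))\le C\rho^{d-1}$. For $\rho\ge\varepsilon'$, this follows from (4.2). For smaller $\rho$, it holds because the marked points on a line are $c\varepsilon'$ apart. A subsequence converges to a Frostman measure $\lambda$ supported in $\overline W\cap\operatorname{supp}\mu$.

*Step 2: Dipoles of small cost.* On each line, group the marked points into consecutive blocks of four, dropping at most three points. Each block spans a segment $I$, and these segments are disjoint.

By Rolle's theorem, each of $\partial_e\hat\psi_n$, $\partial_e^2\hat\psi_n$, and $\partial_e^3\hat\psi_n$ vanishes somewhere in $I$. Thus $I$ meets the set $\{|\partial_e^3\pi_n|\le C_1r^2\}$. This set has a bounded number of boundary points on the line. After discarding a bounded number of segments per line, all remaining segments lie inside it. On them $|\partial_e^3\hat\psi_n|\le2C_1r^2$, and so $|\partial_e\hat\psi_n|\le2C_1r^2|I|^2$. At the endpoints $y_I^\pm$, which are zeros of $\hat\psi_n$, we obtain

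$$|\partial_e(\psi\circ\Psi_n)(y_I^\pm)|\le CN_nr^2|I|^2. \tag{4.6}$$

Let $\varphi$ range over a bounded set of Lipschitz functions. Define, line by line,

$$\tau_n^\varphi=\frac1{L_n}\sum_I\frac{\varphi(y_I^-)}{|I|}\chi_I.$$

On each line, the total length of the segments and the number of discarded points are bounded. Since $L_n\to\infty$, it follows that $\tau_n^\varphi\,dy\rightharpoonup\varphi\lambda$. On each line, at most two segments meet a given ball without lying inside it. Therefore

$$\int_{B_\rho(z)}|\tau_n^\varphi|\,dy\le C\rho^{d-1}. \tag{4.7}$$

Apply Lemma 3.3 with the weights $\pm\varphi(y_I^-)/(L_n|I|)$ at $y_I^\pm$. The resulting measure satisfies

$$\int g\,d\nu=\int\tau_n^\varphi\,\partial_e(g\circ\Psi_n)\,dy. \tag{4.8}$$

Here $\gamma\ge cr^d$, and the number of segments, integrated over $t$, is $O(L_n)$. Hence (3.4) and (4.6) give

$$Q(\nu)\ge-CN_nr^{2-d}/L_n. \tag{4.9}$$

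*Step 3: Removing the far field.* Fix $\beta>2\kappa$. Require that

$$\int v_i\phi\,d\nu=0 \tag{4.10}$$

for all $i$, for $\phi=1$, and for all solutions $\phi$ orthogonal to the subspace in Lemma 2.6(3). These are at most $\ell$ linear conditions on $\varphi$, with $\ell$ independent of $n$. By (4.8) and interior gradient estimates, they imply

$$|\langle v_i\nu,\phi\rangle|\le Cr^\beta\|\phi\|_{L^2(B_2(x_n))}\quad\text{for every solution }\phi\text{ in }B_2(x_n). \tag{4.11}$$

The same bound holds for $U\nu$ and $p\nu$, since $U$ and $p$ have bounded coefficients in the orthonormal basis $(v_i)$.

Let $\zeta_i=\Phi*(v_i\nu)$. Because $\int v_i\,d\nu=0$, constants may be subtracted from $\Phi$, including the logarithm that arises from scaling when $d=2$. By (4.8),

$$r^{d-2}|\zeta_i(x_n+r\xi)|\le\begin{cases}C\int|\xi-\Theta_n(y)|^{1-d}\,|\tau_n^\varphi(y)|\,dy,&|\xi|\le5,\\ C|\xi|^{1-d},&|\xi|>5.\end{cases}$$

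We have $\int_{B_5}|\xi-z|^{1-d}|\xi-z'|^{1-d}d\xi\le C(1+|\Phi(z-z')|)$. Together with (4.7), this gives

$$\|\zeta_i\|^2_{L^2(B_2(x_n))}\le Cr^{4-d}\log(1/r). \tag{4.12}$$

If $g\in L^2(D_o)$, then $Gg$ is a solution in $B_2(x_n)$. Duality and (4.11) therefore give $\|G(U\nu)\|_{L^2(D_o)}\le Cr^\beta$. This bounds the term of $Q$ that contains $J''$.

Write $G=G_1+iG_2$, where $G_1$ and $G_2$ preserve real functions. Since $a$ is real, $G_2(U\nu)$ is a solution in $B_2(x_n)$. Its norm is bounded by Lemma 2.4 and (4.12). Hence its pairing with $p\nu$ is $O(r^\beta)$. The remaining part of $Q(\nu)$ is

$$\operatorname{Re}\langle p\nu,G_1(U\nu)\rangle=N_n\sum c_{ij}\langle v_i\nu,G_1(v_j\nu)\rangle.$$

Lemma 2.4, (4.12), and (4.3) now yield

$$Q(\nu)=\iint F(x,x')\Phi(x-x')\,d\nu\,d\nu+o(N_nr^{2-d}). \tag{4.13}$$

The integral converges absolutely because, for fixed $n$, the mass of $|\nu|$ per line is bounded.

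*Step 4: Passing to the limit.* The measure $\nu$ is carried by $\{\psi=0\}$. After rescaling (4.13), we may thus replace $F_n$ by

$$\begin{aligned}\hat F_n(\xi,\xi')&=F_n(\xi,\xi')-\tfrac12\psi_n(\xi)-\tfrac12\psi_n(\xi')\\&=-\tfrac12\sum c_{ij}\big(\tilde v_i(\xi)-\tilde v_i(\xi')\big)\big(\tilde v_j(\xi)-\tilde v_j(\xi')\big).\end{aligned}$$

Apply (4.8) in both variables, on each pair of distinct lines. The integral in (4.13) becomes $N_nr^{2-d}\iint k^{(n)}\tau_n^\varphi\tau_n^\varphi\,dy\,dy'$, where

$$k^{(n)}(y,y')=\partial_e^y\partial_e^{y'}\big[\hat F_n(\Theta_ny,\Theta_ny')\,\Phi(\Theta_ny-\Theta_ny')\big].$$

The function $\hat F_n$ is $O(|\xi-\xi'|^2)$, its first derivatives are $O(|\xi-\xi'|)$, and its mixed second derivatives are bounded. Hence $|k^{(n)}|\le C(1+|\Phi|)$. Moreover, $k^{(n)}\to k_e$ uniformly away from the diagonal, since $\psi_\infty=0$. By (4.7), a small neighborhood of the diagonal contributes uniformly little.

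Take any $(\ell+1)$-dimensional space of Lipschitz functions. For each $n$, it contains a unit vector $\varphi_n$ that satisfies (4.10). Along a subsequence $\varphi_n\to\varphi\ne0$, and the preceding estimates give

$$Q(\nu)/(N_nr^{2-d})\to\mathcal K_{e,\lambda}(\varphi).$$

By (4.9), this limit is nonnegative. So the index on Lipschitz functions is at most $\ell$. Bounded approximation $\lambda$-a.e. extends this to bounded Borel functions. □

### 4.4 The Limit Has Infinite Index

**Proposition 4.7.** *Let $(F_\infty,\mu)$ be minimal. There are an open ball $W$ with $\mu(W)>0$ and a basis of unit vectors with the following property. For every $e$ in the basis and every Frostman measure $\lambda$ supported in $\overline W\cap\operatorname{supp}\mu$, the form $\mathcal K=\mathcal K_{e,\lambda}$ has infinite index.*

*Proof.* By Proposition 4.4 and (4.5), $\operatorname{tr}M\equiv0$.

*Case 1: $M_0:=M(x_0)\ne0$ for some $x_0\in\operatorname{supp}\mu$.* The least eigenvalue $\Lambda$ of $M_0$ is negative. Choose a basis of unit vectors so close to a corresponding eigenvector that each satisfies $2e^TM_0e<\Lambda$. With $z=x-x'$, Taylor expansion gives

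$$k_e(x,x')=\tfrac12\partial_e^2\big[z^TM_0z\,\Phi(z)\big]+o(\Phi(z))\qquad\text{as }x,x'\to x_0.$$

For $d=2$, the main term is $e^TM_0e\,\Phi(z)+O(1)$. For $d=3$ and $z\perp e$, it equals

$$\frac1{8\pi|z|}\Big(2e^TM_0e-\frac{z^TM_0z}{|z|^2}\Big)<0.$$

We can therefore choose a small ball $W$ about $x_0$ and $\eta>0$ such that, for $x,x'\in\overline W$,

$$k_e(x,x')\le-c\,\Phi(z)\qquad\text{if }d=2,\text{ or if }d=3\text{ and }|z\cdot e|\le\eta|z|. \tag{4.14}$$

We claim that

$$\inf_{\lambda(A)>0}\mathcal K(\chi_A)/\lambda(A)^2=-\infty. \tag{4.15}$$

For $d=2$, take small balls $A$.

For $d=3$, use dyadic cubes with one axis parallel to $e$. Put $s_i=4^i\sum_S\lambda(S)^2$, where the sum runs over the cubes $S$ of side $2^{-i}$. The Frostman bound gives $0<s_i\le C$. Fix $l$. For $j\ge l$, cut the cubes of side $2^{-l}$ into plates $A$ that are perpendicular to $e$ and have thickness $2^{-j}$.

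The kernel $|x-x'|^{-1}$ is at least $c\sum2^i$, summed over the generations $i$ in which $x$ and $x'$ share a cube. For $l\le i\le j$, a cube of side $2^{-i}$ meets $2^{j-i}$ plates. The Cauchy–Schwarz inequality gives

$$\Sigma_j:=\sum_A\iint_{A\times A}\frac{d\lambda\,d\lambda}{|x-x'|}\ge c\,2^{-j}\sum_{i=l}^js_i.$$

Two points in the same plate satisfy (4.14) unless $|x-x'|\le2^{-j}/\eta$. For these close pairs,

$$\iint_{|x-x'|\le2^{-j}/\eta}\frac{d\lambda\,d\lambda}{|x-x'|}\le C\sum_{i\ge j}2^{-i}s_i\le C2^{-j}\sup_{i\ge j}s_i.$$

This is $o(\Sigma_j)$ as $j\to\infty$, because either $\sum s_i=\infty$ or $s_i\to0$. For large $j$, we conclude that

$$\sum_A\mathcal K(\chi_A)\le-c\,\Sigma_j\le-c\,2^l\sum_A\lambda(A)^2,$$

with constants independent of $l$. This proves (4.15).

By (4.15), there are bounded functions $\varphi$ with $\mathcal K(\varphi)=-1$ and arbitrarily small $L^1(\lambda)$ norm. The associated bilinear form satisfies

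$$|\mathcal K(\varphi,\varphi')|\le C\|\varphi\|_\infty\|\varphi'\|_{L^1(\lambda)}.$$

We can thus choose any finite number of such functions, one after another, with arbitrarily small cross terms. The index is infinite.

*Case 2: $M=0$ on $\operatorname{supp}\mu$.* After changes of sign and order, any of the polynomials in (4.4) can play the role of $V_1$. Suppose that $V_1\ne0$, and put $X=V_2/V_1$ and $Y=V_3/V_1$. Since $\psi_\infty=0$, we have $V_4=V_1XY$. Consequently,

$$\begin{aligned}F_\infty(x,x')&=\tfrac12V_1(x)V_1(x')\big(X(x)-X(x')\big)\big(Y(x)-Y(x')\big),\\ M&=-\tfrac12V_1^2\big(\nabla X\nabla Y^T+\nabla Y\nabla X^T\big).\end{aligned} \tag{4.16}$$

Neither $X$ nor $Y$ is constant, because $F_\infty\ne0$. Hence $M\not\equiv0$. Lemma 4.3 gives a hyperplane $\Pi\supset\operatorname{supp}\mu$ on which $M=0$.

Neither $\nabla X$ nor $\nabla Y$ can vanish on an open piece of $\Pi$ near which these functions are smooth. Indeed, if $\nabla X$ did, then $V_2-tV_1$ would have zero Cauchy data there for some constant $t$, and $X$ would be constant. By (4.16), $V_1$ must therefore vanish on $\Pi$. The same argument applies to every nonzero $V_i$.

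By reflection, all $V_i$ are odd with respect to $\Pi$. Near points of $\Pi$ where $\nabla V_1\ne0$, the quotients $X$ and $Y$ are thus smooth and even, so their gradients on $\Pi$ are tangent to $\Pi$. Outside a closed null subset of $\Pi$, the gradients of $V_1$, $X$, and $Y$ are nonzero. Also $\nabla X\cdot\nabla Y=0$, since $\operatorname{tr}M=0$. This is impossible for $d=2$.

For $d=3$, choose a small ball $W$ about a point of $\operatorname{supp}\mu$ such that $\overline W$ avoids this null set. Choose a basis transversal to $\Pi$. On $\overline W\cap\Pi$,

$$k_e(x,x')=\tfrac12\,\partial_eV_1(x)\,\partial_eV_1(x')\,\Xi(x,x'),\qquad\Xi(x,x')=\frac{(X(x)-X(x'))(Y(x)-Y(x'))}{4\pi|x-x'|}.$$

Here $\partial_eV_1\ne0$, and $\Xi$ is continuous and vanishes on the diagonal. Point masses in $\operatorname{supp}\lambda$ are weak limits of measures $\varphi\lambda$. It therefore suffices to show that $\Xi$ has infinite index on combinations of such point masses.

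The set $\operatorname{supp}\lambda$ has positive area. Take any finite number of distinct density points $z_i$ of this set, and put $\mathbf t=\nabla X/|\nabla X|+\nabla Y/|\nabla Y|$. For small $\rho$, there are points $z_i'=z_i+\rho\,\mathbf t(z_i)+o(\rho)$ in $\operatorname{supp}\lambda$. The measure $\delta_{z_i'}-\delta_{z_i}$ has energy

$$-2\,\Xi(z_i,z_i')\le-c\rho.$$

The cross terms are $O(\rho^2)$, because $\Xi$ is smooth off the diagonal. For small $\rho$, the form is negative definite on the span of these measures. □

### 4.5 The Perimeter Estimate

We can now prove the main theorem.

**Theorem 4.8.** *Let Assumptions 2.1 and 2.2 hold, with either the Robin or the Sommerfeld condition. Let $J$ be of class $C^2$, and let $w$ be an $L^\infty$-local minimizer of (R) whose adjoint state does not vanish identically in $\Omega$. This condition always holds for the cloaking objective. Then $w=\chi_E$ a.e. for a set $E\subset D_c$ of finite perimeter in $\mathbb R^d$. Moreover, there is a constant $C$, depending on the data and on $w$, such that*

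$$\operatorname{Per}(E;B_r(x))\le Cr^{d-1}\qquad\text{for all }x\in\mathbb R^d,\ r>0.$$

*Proof.* If (4.1) failed, there would be a minimal blow-up. Applying Proposition 4.6 to the ball and the basis from Proposition 4.7 would give a contradiction. So (4.1) holds.

Letting $\varepsilon\to0$ in (4.1) shows that $w(1-w)=0$ a.e. If $\varrho_\varepsilon$ is a standard mollifier supported in $B_\varepsilon$, then

$$|\nabla(\varrho_\varepsilon*w)|\le C\varepsilon^{-1}\min\{w_\varepsilon,1-w_\varepsilon\}\le2C\varepsilon^{-1}w_\varepsilon(1-w_\varepsilon).$$

Lower semicontinuity of the total variation gives the estimate for $r\le r_*$. A finite cover of $\overline{D_c}$ gives finite perimeter, and with it the estimate for larger $r$. □

**Corollary 4.9.** *Under Assumptions 2.1 and 2.2, the cloaking problem (P) attains its infimum for every $k_0>0$. This value is positive and equals the minimum of (R). Every solution uses only the two extreme materials and has finite perimeter.*

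*Proof.* Combine Lemmas 3.1 and 3.2 with Theorem 4.8. □

**Remark 4.10.** If $\chi_E$ solves the cloaking problem (P) and $E_\alpha$ minimizes $f(\chi_A)+\alpha\operatorname{Per}(A)$ over $A\subset D_c$, comparison gives $\operatorname{Per}(E_\alpha)\le\operatorname{Per}(E)$. The perimeters of globally optimal regularized designs therefore stay bounded as $\alpha\to0$.

## 5 Consequences for Sum-Up Rounding

Let $\mathcal W=\{0,1\}$. Suppose that $D_c$ is a union of cells of a cubic grid of width $h\le1$, ordered so that consecutive cells share a face. Hilbert orderings of a square or cube have this property.

Given a control $w^R$, SUR [13, 18] produces a cellwise constant binary control $w^S$. The integral of $w^R-w^S$ over every initial sequence of cells has absolute value at most $h^d/2$. For a filter radius $\rho\ge h$, let $w^F$ on each cell be a majority value of $w^S$, extended by zero, over the grid cells whose centers lie within distance $\rho$ of its center.

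**Theorem 5.1.** *Let $w$ be as in Theorem 4.8. For every control $w^R$ and every such grid,*

$$\|w^S-w\|_{L^1}\le\|w^R-w\|_{L^1}+Ch,\qquad\|w^F-w\|_{L^1}\le C\big(\|w^R-w\|_{L^1}+\rho\big).$$

*In particular, if $w_n^R\rightharpoonup^*w$ and $h_n\le\rho_n\to0$, then $w_n^R$, $w_n^S$, and $w_n^F$ converge to $w$ in $L^1$, and their objective values converge to $f(w)$.*

*Proof.* Finite perimeter gives

$$\|w(\cdot+z)-w\|_{L^1}\le|z|\operatorname{Per}(E). \tag{5.1}$$

Let $\bar w$ take a majority value of $w$ on each cell. By (5.1), $\|\bar w-w\|_{L^1}\le Ch$. Applying (5.1) to translations by one cell then shows that $\bar w$ jumps across at most $Ch^{1-d}$ faces. So the ordering splits into at most $Ch^{1-d}$ runs on which $\bar w$ is constant.

On each run $A$, the difference $w^S-\bar w$ has one sign. Hence

$$\int_A|w^S-\bar w|=\Big|\int_A(w^S-\bar w)\Big|\le\int_A|w^R-\bar w|+h^d.$$

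Summing over the runs proves the first estimate.

If $w^F(x)\ne w(x)$, then $w^S$ differs from $w(x)$ on at least half of the filter neighborhood. Therefore

$$|w^F(x)-w(x)|\le C\rho^{-d}\int_{B_{C\rho}}|w^S(x+z)-w(x)|\,dz.$$

Integrating in $x$ and using (5.1) proves the second estimate.

Finally, since $w$ is binary, weak* convergence gives

$$\|w_n^R-w\|_{L^1}=\int w_n^R(1-w)+(1-w_n^R)w\,dx\to0.$$

The objective values converge by the weak* continuity of $f$. □

Thus the median filter of [13] preserves convergence under the consistency hypothesis made there, namely that the relaxed iterates converge weakly* to a local minimizer.

## 6 Conclusion

For one incident wave and lossless materials, under Assumptions 2.1 and 2.2, every locally optimal cloak is a set of finite perimeter. Fractional regions and interfaces of infinite area are both incompatible with local optimality.

The proof is by compactness and gives no value for the constant, which may be large. It does not provide a minimum feature size or a bound on the number of components. It also uses the form (4.4) of the limit kernel, which is specific to a single wave. We leave open whether the perimeter bound holds for several incident waves.
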